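# Online-Within-Online Meta-Learning without Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the cumulative error bound of Denevi, Stamos, Ciliberto and Pontil for their fully online Meta-Learning method. The original proof regards the vectors sent to the meta-algorithm as approximate subgradients of a batch objective, and it controls their error by a primal-dual analysis. We use instead the fact that they are exact subgradients of the minimum of the linearized within-task problem, which is the quantity the inner algorithm competes with. The theorem then follows from one elementary inequality for linear losses, applied once within the tasks and once across them. The algorithms and the constants are unchanged, and joint convexity of the regularizer is not used. We also recover the transfer risk bound in the statistical setting.

## 1 Introduction

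A learner that meets many related tasks should get better at solving them over time. In Online-Within-Online (OWO) Meta-Learning, it must do so while both the tasks and the points of each task arrive one at a time [1, 5, 8, 9]. An inner algorithm makes the predictions, and a meta-algorithm adjusts it between tasks.

Denevi et al. [5] proposed an OWO method that learns a general strongly convex regularizer without solving any batch problem. Their main result [5, Thm. 4] bounds its cumulative error. In their proof, the meta-loss is the minimum regularized empirical risk of a task. The method cannot evaluate this function or its subgradients. The proof therefore follows the inner algorithm on a dual problem, turns the dual optimality gap into a subgradient error, and carries that error through a second primal-dual analysis. This is the only proof of the general theorem we know of; related analyses are discussed in App. A.

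In the last step of that proof, the meta-losses at the iterates cancel. We show that they need not be introduced. Replace the losses of a task by the linear functions that the inner algorithm actually observed, and let $\phi(\theta)$ be the minimum of the resulting regularized problem with meta-parameter $\theta$. The inner algorithm competes with $\phi(\theta)$, and the meta-algorithm receives an exact subgradient of $\phi$. No approximation is left to analyze.

**Contributions.** First, we prove [5, Thm. 4] in full from the definitions of subgradient and strong convexity. The argument consists of a classical telescoping lemma, which we prove, and a chain of four inequalities. Second, we show that the same chain gives the subgradient error computed in [5, Prop. 3] and the transfer risk bound [5, Thm. 5]. The method and the bounds belong to [5]; our contribution is the shorter route to them.

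**Paper organization.** Sec. 2 fixes the notation and Sec. 3 proves the lemma. Sec. 4 recalls the method and proves the main theorem. Sec. 5 treats the statistical setting, Sec. 6 gives examples and Sec. 7 concludes. The appendices cover previous work and more aggressive updates, and the main proof does not depend on them.

## 2 Setting

There are $T$ tasks. Task $t$ reveals a dataset $Z_t=(x_{t,i},y_{t,i})_{i=1}^n$ point by point, with $x_{t,i}\in\mathbb R^d$. For a loss $\ell$, we write $\ell_{t,i}=\ell(\cdot,y_{t,i})$ and
$$\mathcal R_{Z_t}(w)=\frac1n\sum_{i=1}^n\ell_{t,i}(\langle x_{t,i},w\rangle).$$
The meta-parameters range over a non-empty convex subset $\Theta$ of a Euclidean space $\mathcal M$. On task $t$, the learner uses a meta-parameter $\theta_t$ and predicts with vectors $w_{t,1},\dots,w_{t,n}$. Given a regularizer $f$ and $\lambda>0$, its regularized cumulative error is
$$\mathcal E^{\rm reg}_{\rm meta}=n\sum_{t=1}^TE_t,\qquad E_t=\frac1n\sum_{i=1}^n\Big\{\ell_{t,i}(\langle x_{t,i},w_{t,i}\rangle)+\lambda f(w_{t,i},\theta_t)\Big\}.$$
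Regularizers may take the value $+\infty$. A subscript $*$ denotes the dual of a norm.

**Assumption 1** (Loss and regularizer). *Each $\ell(\cdot,y)$ is real-valued and convex. For each $\theta\in\Theta$, the function $f(\cdot,\theta)$ is proper, closed and $1$-strongly convex with respect to a norm $\|\cdot\|_\theta$.*

**Assumption 2** (Meta-regularizer). *The function $F$ has domain $\Theta$ and infimum $0$. It is closed and $1$-strongly convex with respect to a norm $|||\cdot|||$ on $\mathcal M$.*

The assumptions of [5] imply these. They also ask that $f$ be jointly closed and convex with $\inf_w f(w,\theta)=0$, which the main theorem does not need. Closedness and strong convexity ensure that the minimizers below exist and are unique.

## 3 Preliminaries: Online Learning with linear losses

A function $\Psi$ is $c$-strongly convex if, for all $u,v$ in its domain and $\tau\in(0,1)$,
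$$\Psi((1-\tau)u+\tau v)\le(1-\tau)\Psi(u)+\tau\Psi(v)-\tfrac c2\,\tau(1-\tau)\|u-v\|^2 .$$
If $u$ minimizes $\Psi$, the left side is at least $\Psi(u)$. Subtracting $\Psi(u)$, dividing by $\tau$ and letting $\tau\to0$ gives
$$\Psi(u)-\Psi(v)\le-\tfrac c2\|u-v\|^2. \tag{1}$$

The next lemma is the standard bound for dual averaging, or linearized Follow-The-Regularized-Leader [12, 15]. The telescoping in its proof is that of McMahan's Strong FTRL Lemma [10]; see also [13, Ch. 7].

**Lemma 1** (Linear losses). *Let $r$ be a proper, closed function on a Euclidean space, $1$-strongly convex with respect to $\|\cdot\|$. Let $g_1,\dots,g_M$ be vectors, and let $a_1>0$ and $a_2,\dots,a_M\ge0$. Put*
$$c_m=\sum_{j\le m}a_j,\qquad q_m(v)=\langle g_m,v\rangle+a_mr(v),\qquad v_m=\operatorname*{argmin}_v\Big\{\sum_{j<m}\langle g_j,v\rangle+c_mr(v)\Big\}.$$
*Then, for every $v\in\operatorname{Dom}r$,*
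$$\sum_{m=1}^Mq_m(v_m)\le\sum_{m=1}^Mq_m(v)+\sum_{m=1}^M\frac{\|g_m\|_*^2}{2c_m}.$$

**Proof.** Put $Q_m=q_1+\dots+q_m$ and $v_{M+1}=v$. The point $v_m$ minimizes the $c_m$-strongly convex function $Q_m-\langle g_m,\cdot\rangle$. Hence, by Eq. (1) and $\langle g,u\rangle\le\|g\|_*\|u\|$,
$$Q_m(v_m)-Q_m(v_{m+1})\le\langle g_m,v_m-v_{m+1}\rangle-\frac{c_m}2\|v_m-v_{m+1}\|^2\le\frac{\|g_m\|_*^2}{2c_m}. \tag{2}$$
The left sides add up to $\sum_m q_m(v_m)-Q_M(v)$. ∎

## 4 Method

We first recall the method of [5]. Fix $\lambda,\eta>0$. For $t=1,\dots,T$, it performs the following steps.

**Meta-algorithm.** Choose
$$\theta_t=\operatorname*{argmin}_{\theta}\Big\{\sum_{j<t}\langle h_j,\theta\rangle+\eta F(\theta)\Big\}. \tag{3}$$

**Within-task algorithm.** For $i=1,\dots,n$, predict with
$$w_{t,i}=\operatorname*{argmin}_{w}\Big\{\sum_{j<i}\langle g_{t,j},w\rangle+\lambda i\,f(w,\theta_t)\Big\}, \tag{4}$$
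then pick $s_{t,i}\in\partial\ell_{t,i}(\langle x_{t,i},w_{t,i}\rangle)$ and set $g_{t,i}=x_{t,i}s_{t,i}$.

**Meta-subgradient.** With $\bar g_t=\frac1n\sum_i g_{t,i}$, pick
$$h_t\in\partial\phi_t(\theta_t),\qquad \phi_t(\theta)=\min_w\big\{\langle\bar g_t,w\rangle+\lambda f(w,\theta)\big\}. \tag{5}$$
That is, $\phi_t(\theta)\ge\phi_t(\theta_t)+\langle h_t,\theta-\theta_t\rangle$ for all $\theta\in\Theta$. As in [5], running the method presupposes that such a vector exists, and any choice is allowed.

These steps are Algs. 2 and 3 of [5], with the conjugate functions written out. Indeed, the point denoted there by $\nabla r^*(-u/c)$ is the minimizer of $\langle u,\cdot\rangle+cr$, which gives Eqs. (3) and (4). The vector denoted there by $\nabla'_{\theta_t}$ is defined as a subgradient at $\theta_t$ of
$$\theta\mapsto-\frac1n\sum_i\ell_{t,i}^*(s_{t,i})-\lambda f(\cdot,\theta)^*(-\bar g_t/\lambda).$$
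By the definition of the conjugate, this function is a finite constant plus $\phi_t$. So $\nabla'_{\theta_t}$ is our $h_t$.

**Theorem 2** (Cumulative error bound, [5, Thm. 4]). *Let Asm. 1 and Asm. 2 hold. For all $\hat w_1,\dots,\hat w_T\in\mathbb R^d$ and all $\theta\in\Theta$ with $f(\hat w_t,\theta)<+\infty$ for every $t$,*
$$\begin{aligned}\mathcal E^{\rm reg}_{\rm meta}\le nT\Bigg(&\frac1T\sum_{t=1}^T\mathcal R_{Z_t}(\hat w_t)+\frac\lambda T\sum_{t=1}^Tf(\hat w_t,\theta)+\frac1{2\lambda nT}\sum_{t=1}^T\sum_{i=1}^n\frac1i\|g_{t,i}\|_{\theta_t,*}^2\\&+\frac{\eta F(\theta)}T+\frac1{2\eta T}\sum_{t=1}^T|||h_t|||_*^2\Bigg).\end{aligned}$$

**Proof.** Put $\delta_t=\frac1{2\lambda n}\sum_i\frac1i\|g_{t,i}\|^2_{\theta_t,*}$. For every task $t$ and every $w\in\mathbb R^d$,
$$\begin{aligned}
E_t-\mathcal R_{Z_t}(w)&\le\frac1n\sum_{i=1}^n\Big\{\langle g_{t,i},w_{t,i}\rangle+\lambda f(w_{t,i},\theta_t)\Big\}-\langle\bar g_t,w\rangle\\
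&\le\phi_t(\theta_t)-\langle\bar g_t,w\rangle+\delta_t\\
&\le\phi_t(\theta)-\langle\bar g_t,w\rangle+\delta_t+\langle h_t,\theta_t-\theta\rangle\\
&\le\lambda f(w,\theta)+\delta_t+\langle h_t,\theta_t-\theta\rangle .
\end{aligned}\tag{6}$$
The first line holds because each $s_{t,i}$ is a subgradient. The second is Lemma 1 for the iterates (4), with $r=f(\cdot,\theta_t)$, all $a_i=\lambda$, and $v$ the minimizer defining $\phi_t(\theta_t)$. The third and fourth are the definitions of $h_t$ and $\phi_t$.

Now apply Lemma 1 to the iterates (3), with $r=F$, $a_1=\eta$ and $a_2=\dots=a_T=0$. Since $F(\theta_1)=0$, it gives
$$\sum_{t=1}^T\langle h_t,\theta_t-\theta\rangle\le\eta F(\theta)+\frac1{2\eta}\sum_{t=1}^T|||h_t|||_*^2. \tag{7}$$
Take $w=\hat w_t$ in Eq. (6), sum over $t$, insert Eq. (7) and multiply by $n$. ∎

The statement in [5] also identifies the meta-algorithm as lazy Mirror Descent, with approximate subgradients, on the functions
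$$\mathcal L_t(\theta)=\min_w\{\mathcal R_{Z_t}(w)+\lambda f(w,\theta)\}.$$
Given Eq. (3), this amounts to the following fact, which is an ingredient of the original proof and a by-product of ours.

**Corollary 3** (Approximate subgradients, [5, Prop. 3]). *The number $\epsilon_t=\mathcal L_t(\theta_t)-E_t+\delta_t$ is non-negative, and for all $\theta\in\Theta$,*
$$\mathcal L_t(\theta)\ge\mathcal L_t(\theta_t)+\langle h_t,\theta-\theta_t\rangle-\epsilon_t .$$

**Proof.** In Eq. (6), let $w$ be the minimizer defining $\mathcal L_t(\theta)$. The case $\theta=\theta_t$ gives $\epsilon_t\ge0$. ∎

## 5 Adaptation to the statistical setting

Let the tasks $\mu_1,\dots,\mu_T$ be drawn independently from a meta-distribution $\rho$, and let $Z_t\sim\mu_t^n$. Let $(\mu,Z)$ be an independent test pair with the same law. As in [5], we suppose that the true risk $\mathcal R_\mu(w)=\mathbb E_{(x,y)\sim\mu}\,\ell(\langle x,w\rangle,y)$ has a minimizer $w_\mu$, and that the expectations below exist.

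Run the within-task algorithm on $Z$ with a meta-parameter $\theta$. Let $\bar w_\theta$ be the average of its $n$ iterates, and let $E(Z,\theta)$ and $\delta(Z,\theta)$ be the analogues of $E_t$ and $\delta_t$. Define
$$\mathcal E^{\rm reg}_{\rm stat}(\bar w_\theta)=\mathbb E_{\mu,Z}\big[\mathcal R_\mu(\bar w_\theta)+\lambda f(\bar w_\theta,\theta)\big],\qquad\mathcal E_\rho=\mathbb E_\mu\mathcal R_\mu(w_\mu),\qquad\bar\theta=\frac1T\sum_{t=1}^T\theta_t .$$

**Theorem 4** (Transfer risk bound, [5, Thm. 5]). *Let Asm. 1 and Asm. 2 hold, and let $f$ be jointly convex and non-negative. For every $\theta\in\Theta$ with $\mathbb E_\mu f(w_\mu,\theta)<+\infty$,*
$$\mathbb E\,\mathcal E^{\rm reg}_{\rm stat}(\bar w_{\bar\theta})\le\mathcal E_\rho+\lambda\,\mathbb E_\mu f(w_\mu,\theta)+\frac1T\sum_{t=1}^T\mathbb E\,\delta_t+\frac{\eta F(\theta)}T+\frac1{2\eta T}\sum_{t=1}^T\mathbb E\,|||h_t|||_*^2+\mathbb E\,\delta(Z,\bar\theta).$$

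The proof condenses the online-to-batch argument of [5], which builds on [2].

**Proof.** The function $\Lambda(\vartheta)=\mathbb E_\mu\min_w\{\mathcal R_\mu(w)+\lambda f(w,\vartheta)\}$ is convex, being an average of partial minima of jointly convex functions. For each fixed $\vartheta\in\Theta$,
$$\Lambda(\vartheta)\le\mathcal E^{\rm reg}_{\rm stat}(\bar w_\vartheta)\le\mathbb E_{\mu,Z}\,E(Z,\vartheta)\le\Lambda(\vartheta)+\mathbb E_{\mu,Z}\,\delta(Z,\vartheta). \tag{8}$$
The first inequality follows from the definition of $\Lambda$. The second is Jensen's inequality, together with the fact that the $i$-th iterate is independent of the $i$-th point given $\mu$. For the third, use Eq. (6) with both meta-parameters equal to $\vartheta$, so that no meta-subgradient is involved. Take for $w$ the minimizer of $\mathcal R_\mu+\lambda f(\cdot,\vartheta)$, which does not depend on $Z$.

The vector $\bar\theta$ is independent of $(\mu,Z)$, and $\theta_t$ is independent of $(\mu_t,Z_t)$. So Eq. (8) applies conditionally to each of them, and
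$$\mathbb E\,\mathcal E^{\rm reg}_{\rm stat}(\bar w_{\bar\theta})-\mathbb E\,\delta(Z,\bar\theta)\le\mathbb E\,\Lambda(\bar\theta)\le\frac1T\sum_{t=1}^T\mathbb E\,\Lambda(\theta_t)\le\frac1T\sum_{t=1}^T\mathbb E\,E_t .$$
Bound the right side by Thm. 2 with $\hat w_t=w_{\mu_t}$, and use $\mathbb E\,\mathcal R_{Z_t}(w_{\mu_t})=\mathcal E_\rho$. ∎

## 6 Examples

In both examples of [5], the function $\phi_t$ is affine and explicit, whereas $\mathcal L_t$ has no closed form in general.

**Bias.** Let $\Theta=\mathbb R^d$ and $f(w,\theta)=\frac12\|w-\theta\|_2^2$. Then
$$\phi_t(\theta)=\langle\bar g_t,\theta\rangle-\frac{\|\bar g_t\|_2^2}{2\lambda},\qquad h_t=\bar g_t .$$

**Feature map.** Let $\Theta$ be the set of positive semi-definite matrices with trace at most $1$. Let $f(w,\theta)=\frac12\langle w,\theta^\dagger w\rangle$ for $w\in\operatorname{Ran}\theta$, and $+\infty$ otherwise. Then
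$$\phi_t(\theta)=-\frac{\langle\bar g_t,\theta\bar g_t\rangle}{2\lambda},$$
and its slope $h_t=-\bar g_t\bar g_t^\top/(2\lambda)$ is the meta-subgradient used in [5]. For singular $\theta$, the expression $\|u\|_\theta=\langle u,\theta^\dagger u\rangle^{1/2}$ is a norm only on $\operatorname{Ran}\theta$. This suffices, because Eq. (2) uses $\langle g,u\rangle\le\|g\|_{\theta,*}\|u\|_\theta$ only for $u\in\operatorname{Ran}\theta$, where it holds with $\|g\|_{\theta,*}=\langle g,\theta g\rangle^{1/2}$.

**Linear losses.** The two instances of Lemma 1 that we used are themselves special cases of Thm. 2. To see this, take $\ell(\hat y,y)=\hat y$, so that the vectors $g_{t,i}=x_{t,i}$ are arbitrary.

- With $T=1$ and $\mathcal M=\{0\}$, the theorem is Lemma 1 with all $a_m=\lambda$.
- With $n=1$, $\mathcal M=\mathbb R^d$ and $f(w,\theta)=\frac12\|w-\theta\|_2^2$ for $\theta\in\Theta$, we have $w_{t,1}=\theta_t$ and may take $h_t=x_{t,1}$. For $\hat w_t=\theta-h_t/\lambda$, the theorem is exactly Eq. (7).

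Thus every proof of the theorem establishes these two inequalities. Ours adds to them only the first, third and fourth lines of Eq. (6), each of which is a definition.

## 7 Conclusion

The method of [5] runs the same algorithm for linear losses at two levels, and the minimum of the linearized within-task problem links them. From this viewpoint, its cumulative error bound needs no dual problem and no analysis of inexact subgradients. Moreover, Eq. (6) holds however $\theta_t$ is chosen. Any other regret bound for linear losses on $\Theta$ can therefore replace Eq. (7) and give a guarantee for the corresponding meta-algorithm.

# Appendix

## A Previous work

**The original proof.** The analysis in [5] builds on primal-dual Online Learning, as in [14]. The thesis [3] takes the same approach, and [4] had earlier obtained approximate meta-subgradients from a dual problem in the bias case. In the numbering of [5], the proof has four stages.

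1. Prop. 33 bounds the increments of the dual objective. It uses the smoothness of the conjugate, the descent lemma and the Young–Fenchel inequality for $\epsilon$-subgradients.
2. Thm. 1 deduces two bounds on the dual optimality gap, through monotonicity and scaling properties of conjugates. Prop. 2 specializes one of them to the inner algorithm.
3. Lemma 34 establishes strong duality, and Prop. 3 converts the inner gap into a subgradient error.
4. Thm. 4 inserts this error into the other gap bound and cancels $\sum_t\mathcal L_t(\theta_t)$.

Here Lemma 1 replaces the first two stages. The conversion and the cancellation in the last two disappear, because $\mathcal L_t$ does not occur in the proof of Thm. 2. The two proofs are related: as Sec. 4 shows, $\phi_t$ is the dual objective of [5] at the last dual iterate, up to sign, normalization and a constant. We use only its definition as a minimum over $w$.

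Substituting a textbook regret bound for the primal-dual one would not by itself give this simplification. It yields $E_t\le\mathcal L_t(\theta_t)+\delta_t$, which says nothing about $h_t$. In Eq. (6), the losses stay linearized until the meta-parameter has been moved from $\theta_t$ to $\theta$.

**Other analyses of OWO methods.** The idea of running the meta-algorithm on an upper bound for the inner regret is due to Khodak et al. [8, 9], and our argument follows this pattern. Their bounds involve the best vector in hindsight for each task, and they assume quadratic growth in order to replace it by an online iterate. Meunier and Alquier [11] also minimize a regret bound, which is defined by a batch problem over the task's losses.

The closest precedent for linearizing at both levels is [6]. There, a prediction is the sum of a bias and a within-task vector, and both are learned from the within-task subgradients. That approach relies on the additive role of the bias. These works concern different algorithms and do not give Thm. 2.

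**Borrowed tools.** Linearizing convex losses goes back at least to [16]. Lemma 1 is classical, and McMahan [10] showed that the direct analysis of Follow-The-Regularized-Leader is as tight as the primal-dual one. Behind Cor. 3 is a fact familiar from bundle methods [7]: an exact subgradient of a minorant is an approximate subgradient of the function itself.

## B More aggressive updates

Thm. 4 of [5] is stated for the updates (3) and (4). Its authors remark that their analysis also covers any dual update satisfying [5, Eq. (50)]. The argument above extends to these updates too, by tracking lower models in the manner of [12].

Use the notation of Lemma 1. A dual iterate of [5] specifies an affine minorant $B_m$ of the sum of the first $m$ losses, with $B_0=0$. Its dual value is $-\kappa_m$, where $\kappa_m=\min(B_m+c_mr)$, and the primal iterate $v_m$ minimizes $B_{m-1}+c_mr$. Let $b_m$ be an affine minorant of the $m$-th loss whose slope is the subgradient $g_m$ in use. The condition of [5] implies
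$$\kappa_m\ge\min(B_{m-1}+b_m+c_mr).$$
Put $\kappa_0=0$. The estimate in Eq. (2), applied to $B_{m-1}+b_m+c_mr$ in place of $Q_m$, gives
$$\kappa_m+\frac{\|g_m\|_*^2}{2c_m}\ge(B_{m-1}+b_m+c_mr)(v_m)\ge\kappa_{m-1}+b_m(v_m)+a_mr(v_m).$$
Summing over $m$,
$$\sum_{m=1}^M\big\{b_m(v_m)+a_mr(v_m)\big\}\le\min(B_M+c_Mr)+\sum_{m=1}^M\frac{\|g_m\|_*^2}{2c_m}. \tag{9}$$

Within task $t$, let $b_i$ be the tangent to the $i$-th loss at $w_{t,i}$ with slope $g_{t,i}$. The vector $h_t$ is now a subgradient at $\theta_t$ of
$$\tilde\phi_t(\theta)=\min_w\{B_n(w)/n+\lambda f(w,\theta)\}\le\mathcal L_t(\theta),$$
and Eq. (9) reads $E_t-\delta_t\le\tilde\phi_t(\theta_t)$. Hence $\theta\mapsto E_t-\delta_t+\langle h_t,\theta-\theta_t\rangle$ is an affine minorant of $\mathcal L_t$. Applying Eq. (9) across the tasks with these minorants gives
$$\sum_{t=1}^T(E_t-\delta_t)\le\sum_{t=1}^T\mathcal L_t(\theta)+\eta F(\theta)+\frac1{2\eta}\sum_{t=1}^T|||h_t|||_*^2\qquad\text{for all }\theta\in\Theta.$$
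Since $\mathcal L_t(\theta)\le\mathcal R_{Z_t}(\hat w_t)+\lambda f(\hat w_t,\theta)$, the bound of Thm. 2 follows.
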